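\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\title{\textbf{Reachable targets and the cost of exact liquidation under execution risk}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor whose orders are filled with a random error must hold, at a deadline $T$, a position $\xi$ that is revealed only gradually. We determine exactly for which $\xi$ this is possible at finite expected cost. The cost is a power $p>1$ of the scheduled trading rate $v$, and both buying and selling are allowed. The execution noise is not perfectly correlated with the market information that determines $\xi$. It vanishes at $v=0$ and is sublinear in $v$, in a sense that includes the laws $\phi_0(T-t)^\alpha|v|^\beta$ with $0\le\alpha\le1/2$ and $0<\beta<1$. For every $\xi\in L^p$, Markovian or not, the minimal cost is comparable to an explicit functional of the forecast errors of $\xi$, and an explicit strategy is optimal up to a constant factor. Execution risk adds to this functional a term that acts like a bid-ask spread. For power law noise independent of the market information, the rescaled cost of small orders converges to the value of a problem with proportional transaction costs. As an application, under the noise $\phi_0|v|^\beta$ a Brownian order flow can be unwound if and only if $p+\beta<2$.
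\vskip0.3cm
\noindent{\bf Keywords:} liquidation problem, execution risk, random terminal constraint, reachable set, proportional transaction costs\\
{\bf AMS Subject Classifications:} 93E20, 93B03, 60G44, 91G80\\
{\bf JEL Codes:} C61, G11
\end{abstract}

\section{Introduction}

In a liquidation problem an investor has to bring a position in a risky asset to a prescribed level by a prescribed date, and pays for trading quickly. In the model of Almgren and Chriss (2000), and in its version with power law impact (Almgren, 2003), every scheduled trade is executed. The terminal condition, or fuel constraint, can then be met exactly, and it has been studied through equations with singular terminal values (Schied, 2013, Ankirchner et al., 2014). Two extensions of the model make it unclear whether the constraint can be met at all.

The first extension is execution risk. Cheng et al. (2017) add to the position a diffusion term whose coefficient is constant or linear in the scheduled rate. Bulthuis et al. (2017) treat limit and market orders with an affine coefficient, and Cheng et al. (2024) add a benchmark schedule. Carmona and Leal (2023) give empirical evidence of a Brownian component in inventories. In the three models just mentioned the constraint is replaced by a quadratic penalty. Fatone and Mariani (2020), whose paper is our starting point, choose the coefficient $\phi_0\sqrt{(T-t)v}$, where $v$ is the scheduled rate and $T-t$ is the time left. They derive a feedback rule that empties the position in the limit of infinite penalty. Their target is known in advance and their noise fades at the deadline. For Poisson fills with power law intensity and a known order, complete liquidation appears in Bayraktar and Ludkovski (2014).

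The second extension is a random target $\xi$. It arises when a desk unwinds client orders that are still arriving (Nutz et al., 2023) or must deliver the underlying of an option. It is studied without execution risk by Ankirchner and Kruse (2015), Bank and Vo\ss{} (2018) and, for a one-sided constraint, Dolinsky et al. (2020). Let $\xi_t$ be the conditional expectation of $\xi$ at time $t$. Bank et al. (2017, Lemma 5.4) prove that $\xi$ can be reached at finite quadratic cost if and only if $\int_0^T(T-t)^{-1}d\E[\xi_t^2]<\infty$. Related representation theorems are due to Biagini and \v Zitkovi\'c (2022), and the criterion underlies the recent estimates of Nutz and Voss (2026). To our knowledge no criterion of this kind is available when the investor's own orders generate noise that is nonlinear in the rate. The state equation is then nonlinear in the control, and the convex and linear quadratic methods of these papers do not apply.

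In this paper we find such a criterion, together with the order of the minimal cost. The cost is $\E\int_0^T|v|^pdt$ with $p>1$, and $v$ may have either sign. The noise coefficient vanishes at $v=0$ and is sublinear in $v$ in the sense of (\ref{H0})--(\ref{H2}). Its Wiener process has correlation $\rho\in(-1,1)$ with the market. The key quantity is the \emph{critical rate} $w(t)$, at which the mean and the standard deviation of the volume filled in the time left are equal. Theorem \ref{main} shows that the minimal cost of going from $Y$ to $\xi$ is bounded above and below by constant multiples of
\[
\frac{\E|\xi-Y|^p}{T^{p-1}}+\int_0^T\frac{\E|\xi-\xi_t|^p}{(T-t)^p}\,dt\;+\;w(0)^{p-1}\E|\xi-Y|+\int_0^T\E|\xi-\xi_t|\,d\big(w(t)^{p-1}\big).
\]
The first two terms give the order of the cost without execution risk, and for $p=2$ they reproduce the criterion of Bank et al. (2017). The last two terms are the effect of execution risk. They are homogeneous of degree one, as if each share traded at time $t$ paid a spread $w(t)^{p-1}$. Theorem \ref{small} makes this exact for small orders, when $\rho=0$ and the noise is a power law. We also prove that the penalized values converge to the constrained value, and that execution risk removes no target if and only if $\int_0^Tw^pdt<\infty$. The noise of Fatone and Mariani (2020) has a constant critical rate and passes this test. Without its factor $T-t$ it fails the test for every $p>1$.

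The lower bound rests on two inequalities. One says that a fixed fraction of the expected volume must be traded at rates of order at least $w$, however small the order is. The other says that the execution noise cannot replicate the target, even approximately in $L^1$.

Section 2 sets up the control problem. Section 3 contains the main results and their proofs. Section 4 applies them to order flows and to option delivery, and Section 5 concludes.

\section{The model}

Fix $T>0$ and $p>1$. The market information, such as unaffected prices and client orders, is a filtration $(\G_t)$ satisfying the usual conditions, and $Z$ is a $(\G_t)$-Wiener process. The filtration is otherwise arbitrary and may carry jumps. We take the product of this space with a Wiener space whose coordinate process is $W^\perp$, and we denote by $(\F_t)$ the augmented product filtration. The execution noise is driven by
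\begin{equation}
W=\rho Z+\sqrt{1-\rho^2}\,W^\perp,\qquad |\rho|<1.
\end{equation}
As in Cheng et al. (2017) and Fatone and Mariani (2020), a scheduled selling rate $v$ produces the position
\begin{equation}\label{state}
dy(t)=-v(t)\,dt+\phi(t,v(t))\,dW(t),\qquad y(0)=Y\in\mathbb R,
\end{equation}
where $\phi:[0,T)\times\mathbb R\to\mathbb R$ is a Borel function. Negative rates are purchases. The temporary impact per share is $|v|^{p-1}$, its coefficient being normalized to one, and the cost of $v$ is
\begin{equation}
J(v)=\E\int_0^T|v(t)|^p\,dt.
\end{equation}
Price drift and permanent impact are not included in $J$. The set $\mathcal A$ of admissible controls consists of the $(\F_t)$-progressively measurable $v$ such that $J(v)<\infty$ and the stochastic integral in (\ref{state}) is a martingale on $[0,T]$. The last requirement excludes doubling strategies. It is automatic when $\phi^2$ is bounded by a multiple of $1+|v|^p$.

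A \emph{target} is a $\G_T$-measurable $\xi\in L^p$. Its forecast is $\xi_t=\E[\xi\mid\F_t]=\E[\xi\mid\G_t]$. The constrained problem and its penalized version are
\begin{align}
V(Y,\xi)&=\inf\{J(v):\ v\in\mathcal A,\ y(T)=\xi\ \text{a.s.}\},\\
V_\lambda(Y,\xi)&=\inf\{J(v)+\lambda\E|y(T)-\xi|^p:\ v\in\mathcal A\},\qquad\lambda>0,
\end{align}
with $\inf\emptyset=\infty$. We call $\xi$ \emph{reachable} if $V(Y,\xi)<\infty$. Ordinary liquidation is the case $\xi=0$.

By the conditional Jensen inequality, in the norms of $L^1$ and of $L^p$ we have
\begin{equation}\label{best}
\|\xi-\xi_t\|\le2\|\xi-\zeta\|\qquad\text{for every $\F_t$-measurable }\zeta.
\end{equation}
The standard martingale results used below can be found in Revuz and Yor (1999).

\section{The solution}

Throughout this section we assume that there are constants $\beta\in(0,1)$ and $L\ge1$, and a continuous nondecreasing function $w:[0,T)\to(0,\infty)$, such that for all $t<T$
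\begin{align}
&\phi(t,0)=0,\qquad w\big((t+T)/2\big)\le Lw(t),\label{H0}\\
&|\phi(t,v)|\le L\sqrt{T-t}\;w(t)^{1-\beta}|v|^\beta&&\text{if }|v|\ge w(t),\label{H1}\\
&|\phi(t,v)|\ge L^{-1}\sqrt{T-t}\;w(t)^{1-\beta}|v|^\beta&&\text{if }|v|\le w(t).\label{H2}
\end{align}
We call $w$ the critical rate. The main example is
\begin{equation}\label{power}
\phi(t,v)=\phi_0(T-t)^\alpha|v|^\beta,\qquad w(t)=\big(\phi_0(T-t)^{\alpha-1/2}\big)^{1/(1-\beta)},
\end{equation}
with $\phi_0>0$ and $0\le\alpha\le1/2$. The choice $\alpha=\beta=1/2$ is the noise of Fatone and Mariani (2020), extended symmetrically to purchases. Another example is $\phi(t,v)=\varphi(|v|)$, where $\varphi(0)=0$ and $\varphi(v)/v^\beta$ is positive, continuous and nonincreasing for $v>0$. In this case $w(t)$ is the positive root of $\varphi(w)=w\sqrt{T-t}$.

We define
\begin{align}
\cI&=\frac{\E|\xi-Y|^p}{T^{p-1}}+\int_0^T\frac{\E|\xi-\xi_t|^p}{(T-t)^p}\,dt,\label{I}\\
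\cR&=w(0)^{p-1}\E|\xi-Y|+\int_0^T\E|\xi-\xi_t|\,d\big(w(t)^{p-1}\big).\label{R}
\end{align}
The letter $C$ denotes positive constants that depend only on $p,\beta,L,\rho$.

We begin with a single trade of known size. Its cost must be proportional to the size even when the size is much smaller than the noise.

\begin{proposition}\label{one}
Let $t<T$, $s=(T-t)/2$, and let $x\in L^p$ be $\F_t$-measurable. There is $v\in\mathcal A$, equal to zero outside $[t,t+s]$ and on $\{x=0\}$, such that $y(t+s)=y(t)-x$ and
\[
\E\int_0^T|v|\,dr\le\E|x|,\qquad J(v)\le C\,\E\Big[|x|\big(|x|/s+w(t)\big)^{p-1}\Big].
\]
We say that $v$ \emph{closes the gap} $x$.
\end{proposition}

\begin{proof}
We argue conditionally on $\F_t$ and take $x>0$, the case $x<0$ being symmetric. Put $u=x/s+w(t+s)$ and $m=2/(1-\beta)$. Divide $[t,t+s)$ into consecutive stages $n=0,1,\dots$ of length $2^{-n-1}s$. Use the rate $2^{mn}u$ in stage $n$, and stop for good when $X=x+y-y(t)$ hits zero. A complete stage $n$ has scheduled volume $b_n=2^{(m-1)n-1}su$. By (\ref{H1}), during stage $n$,
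\begin{equation}\label{stage}
\phi^2\le2L^2su^2\,4^{\beta mn}.
\end{equation}
Let $X_n$ be the value of $X$ at the end of stage $n$. The process $X+\int_t^\cdot v\,dr$ is a nonnegative local martingale on $[t,t+s)$. Hence $\E\int v\,dr\le x$ and $\PP(X_0>0)\le x/b_0=2x/(su)$. With $\gamma=1/(L^2su)$, (\ref{stage}) shows that $e^{\gamma X}$ is a supermartingale during stage $0$. Since $\gamma x\le1$, this gives $\E[e^{\gamma X_0}-1]\le2\gamma x$.

Let $n\ge1$ and suppose that $X_n>0$. Then either $X_0>b_n/2$, or $X_0>0$ and the stochastic integral over stages $1,\dots,n$ exceeds $b_n/2$. This integral has quadratic variation at most $L^2s^2u^24^{\beta mn}$. We have $m-1-\beta m=1$ and $\gamma b_n/2\ge2^n/(4L^2)$. The Markov inequality and the exponential martingale inequality therefore give
\[
\PP(X_n>0)\le\frac{2\gamma x}{e^{2^n/(4L^2)}-1}+\frac{2x}{su}\,e^{-4^n/(32L^2)}\le C\,\frac{x}{su}\,e^{-2^n/C}.
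\]
So $X$ hits zero after finitely many stages, and the expected cost is at most
\[
u^{p-1}x+\sum_{n\ge1}s\,(2^{mn}u)^p\,\PP(X_{n-1}>0)\le Cxu^{p-1}.
\]
By (\ref{H0}) this is the stated bound. In the same way $\E[\int\phi^2dr\mid\F_t]\le Cs^2u^2$. Thus $(\int\phi^2dr)^{1/2}$ is integrable and $v\in\mathcal A$.
\end{proof}

We now describe the strategy for a random target. Put $s_k=2^{-k}T$, $t_k=T-s_k$ and $w_k=w(t_k)$. Let $k_0=0$ and let $k_{j+1}$ be the first $k$ with $w_k\ge2w_{k_j}$. If there is no such $k$, then $k_{j+1}=\infty$ and the sequence ends. At time $t_k$ the investor observes the gap $x_k=y(t_k)-\xi_{t_k}$. If $k$ is one of the $k_j$, or if $|x_k|>s_kw_k$, the gap is closed during $[t_k,t_{k+1}]$ by Proposition \ref{one}. Otherwise $v=0$ on this interval. We call this the \emph{band strategy}.

\begin{proposition}\label{upper}
If $\cI+\cR<\infty$, the band strategy is admissible, satisfies $y(T)=\xi$, and costs at most $C(\cI+\cR)$.
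\end{proposition}

\begin{proof}
Put $\Delta_0=\xi_0-Y$ and $\Delta_k=\xi_{t_k}-\xi_{t_{k-1}}$. By construction $|y(t_k)-\xi_{t_{k-1}}|\le s_{k-1}w_{k-1}$ for $k\ge1$, so $|x_k|\le|\Delta_k|+2s_kw_k$ for all $k$. Distinguishing whether $|x_k|\le4s_kw_k$ or not, we get
\begin{equation}\label{ck}
|x_k|\big(|x_k|/s_k+w_k\big)^{p-1}\le Cs_k^{1-p}|\Delta_k|^p+Cw_k^{p-1}\min(|x_k|,s_kw_k).
\end{equation}
We bound the expected sum of the right side over the indices $k$ at which a trade is made.

By (\ref{best}), $\|\xi-\xi_{t_k}\|_p\le2\|\xi-\xi_t\|_p$ for $t\le t_k$, and $\|\xi-\xi_0\|_p\le2\|\xi-Y\|_p$. Hence
\begin{equation}\label{dyadic}
\sum_{k\ge0}s_k^{1-p}\|\xi-\xi_{t_k}\|_p^p\le C\cI.
\end{equation}
Since $\|\Delta_0\|_p\le\|\xi-Y\|_p$ and $\|\Delta_k\|_p\le\|\xi-\xi_{t_{k-1}}\|_p$, the first terms in (\ref{ck}) contribute at most $C\cI$.

For the second terms, consider the group $k_j<k\le k_{j+1}$, in which $w_k\le2Lw_{k_j}$. Let $\nu$ be the first trading index of the group, if there is one. It is a stopping index, and $x_\nu=\xi_{t_{k_j}}-\xi_{t_\nu}$. If $\nu=k_{j+1}$, the group contains one trade. Otherwise $|x_\nu|>s_\nu w_{k_j}$, and the sum of $s_kw_k$ over the indices $k\ge\nu$ of the group is at most $4L|x_\nu|$. In both cases the group contributes at most $Cw_{k_j}^{p-1}|x_\nu|$. By optional sampling, $\E[|x_\nu|;\nu<\infty]\le\E|\xi-\xi_{t_{k_j}}|$. Including $k=0$, the second terms contribute at most
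\[
Cw_0^{p-1}\E|\xi-Y|+C\sum_{j:\,k_j<\infty}w_{k_j}^{p-1}\,\E|\xi-\xi_{t_{k_j}}|\le C\cR.
\]
The last step uses (\ref{best}) and $w_{k_j}^{p-1}\le C(w_{k_j}^{p-1}-w_{k_{j-1}}^{p-1})$ for $j\ge1$. Proposition \ref{one} now gives the bound on the cost.

The same estimate shows that the expected sum of $|x_k|$ over the trading indices is finite. During a trade the stochastic integral increases by $\int_{t_k}^{t_{k+1}}v\,dr-x_k$. So it converges in $L^1$ as $t\uparrow T$. It therefore converges a.s., has finite quadratic variation, and is a martingale on $[0,T]$. Finally $\xi_{t_k}\to\xi$ a.s. by (\ref{dyadic}). If all $k_j$ are finite, then $y(t_{k_j+1})=\xi_{t_{k_j}}$ for all $j$. If not, $w$ is bounded and $|y(t_{k+1})-\xi_{t_k}|\le s_kw_k\to0$. In both cases $y(T)=\xi$.
\end{proof}

This proof uses neither (\ref{H2}) nor the $\G_T$-measurability of $\xi$. It applies on any interval $[t,T]$, to any $\F_t$-measurable initial position and any $\F_T$-measurable terminal position in $L^p$. The strategy does not trade on an event of $\F_t$ on which these two positions agree.

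We turn to the lower bound. When $\rho\ne0$ the investor may try to let the noise carry the position to the target. The next proposition limits what can be gained in this way. Its $L^p$ part follows from a comparison of quadratic variations. Such a comparison does not control $L^1$ norms, for which only weak type bounds hold in general (Burkholder, 1966), and the $L^1$ part needs another argument. The last step of that argument is the domination method of Lenglart (1977).

\begin{proposition}\label{hedge}
Let $t<T$ and let $\zeta$ be integrable and $\G_T\vee\F_t$-measurable. Let $\psi$ be progressively measurable and such that $G=\int_t^\cdot\psi\,dW$ is a martingale on $[t,T]$. Then
\[
\|\zeta\|_p\le C\|\zeta-G(T)\|_p,\qquad\|\zeta\|_1\le C\|\zeta-G(T)\|_1.
\]
\end{proposition}

\begin{proof}
By including the path of $W^\perp$ up to time $t$ in the market information, we may take $t=0$. Enlarge the product space so that it carries four independent copies of $W^\perp$. Let $(\psi_i,G_i)$, $i=1,\dots,4$, be obtained from $(\psi,G)$ by substituting the $i$-th copy. The $G_i$ are martingales in the joint filtration, and they are independent and identically distributed given $\G_T$. Conditional expectation given $\G_T$ means integration over the four copies.

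Put $D=G_1-G_2$, so that $\|D(T)\|\le2\|\zeta-G(T)\|$ in both norms. We have $d\langle D\rangle=\sigma^2dt$, with $\sigma\ge0$ and $\sigma^2=\rho^2(\psi_1-\psi_2)^2+(1-\rho^2)(\psi_1^2+\psi_2^2)$. Hence
\begin{equation}\label{sub}
\psi_1^2\le\frac{\sigma^2}{1-\rho^2},\qquad\rho^2(\psi_1-\psi_2)^2\le\varrho\,\sigma^2,\qquad\varrho=\frac{2\rho^2}{1+\rho^2}<1.
\end{equation}
The Burkholder--Davis--Gundy and Doob inequalities give $\|G(T)\|_p\le C\|D(T)\|_p$, which proves the first claim.

For the second claim fix $a$ and $c$ with $1/2<a<1/(1+\varrho)$ and $1<c<2a$. Let $\ell$ be the local time of $D$ at zero, so that $|D|-\ell$ is a local martingale and $\E\ell(T)\le\E|D(T)|$. For $\eta>0$ and $\epsilon\in(0,1)$ define
\[
\Lambda(t)=\eta+\E[\ell(t)\mid\G_T],\qquad N=\Lambda+|D|,\qquad U=N^a+\epsilon\,(N^2+G_1^2)^{a/2}.
\]
The process $\Lambda$ is continuous, nondecreasing and $(\G_t)$-adapted. For $n>0$, the first and second derivatives of $(n,g)\mapsto(n^2+g^2)^{a/2}$ are bounded by $Cn^{a-1}$ and $Cn^{a-2}$. Choose $\vartheta>0$ with $a^2\varrho<\vartheta^2<a(1-a)$. By It\^o's formula and (\ref{sub}), we can fix $\epsilon$, depending only on $\rho$, so small that
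\[
dU\le2\Lambda^{a-1}(d\Lambda+d\ell)-\frac{\vartheta^2}{2}N^{a-2}\sigma^2dt+dM,
\]
where $M$ is a local martingale whose integrand against $Z$ is at most $\vartheta N^{a-1}\sigma$ in absolute value.

Denote by a prime the same objects built from $G_3,G_4$. They have the same $\Lambda$. The only Wiener process shared by $M$ and $M'$ is $Z$. Since $U\ge N^a$ and $U'\ge N'^a$, the $dt$ terms of $d(UU')$ add up to at most
\[
-\frac{\vartheta^2}{2}(NN')^a\Big(\frac{\sigma}{N}-\frac{\sigma'}{N'}\Big)^2\le0.
\]
So, up to a local martingale, $H=\Lambda^{c-2a}UU'$ satisfies
\begin{equation}\label{dH}
dH\le2\Lambda^{c-a-1}\big[U'(d\Lambda+d\ell)+U(d\Lambda+d\ell')\big]-(2a-c)\Lambda^{c-2a-1}UU'\,d\Lambda.
\end{equation}

Put $\Gamma=\Lambda^{-a}\E[U\mid\G_T]\ge1$. For $h>\eta$ let $\tau=\inf\{t:\Lambda(t)\ge h\}\wedge T$. Given $\G_T$, the pairs $(U,\ell)$ and $(U',\ell')$ are independent, and $d\ell$, $d\ell'$ have mean $d\Lambda$. We localize (\ref{dH}) and use Fatou's lemma and monotone convergence to obtain
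\[
\E[\Lambda(\tau)^c\Gamma(\tau)^2]+(2a-c)\E\int_0^\tau\Lambda^{c-1}\Gamma^2d\Lambda\le4\eta^c+8\,\E\int_0^\tau\Lambda^{c-1}\Gamma\,d\Lambda.
\]
The right side is finite. Indeed $\eta\le\Lambda\le h$ on $[0,\tau]$, and $\sup_{[0,\tau]}U$ is integrable by Doob's weak inequality, because $a<1$. Since $8\Gamma-(2a-c)\Gamma^2\le C$, it follows that
\[
\E[\Lambda(\tau)^c\Gamma(\tau)^2]\le C\,\E[(\Lambda(T)\wedge h)^c].
\]
Let $\Sigma=\E[U(T)\mid\G_T]^{1/a}$. Then $\Sigma^c\le\Lambda(T)^c\Gamma(T)^2$ because $c/a<2$. Therefore
\[
\PP(\Sigma>h)\le\PP(\Lambda(T)\ge h)+Ch^{-c}\,\E[(\Lambda(T)\wedge h)^c],
\]
and this is trivially true for $0<h\le\eta$ as well. Integrating in $h$ and using $c>1$ gives $\E\Sigma\le C\E\Lambda(T)\le C(\eta+\E|D(T)|)$. Finally, $\zeta$ is $\G_T$-measurable, so
\[
|\zeta|^a\le\E\big[|G_1(T)|^a+|\zeta-G_1(T)|^a\mid\G_T\big]\le\epsilon^{-1}\Sigma^a+\E\big[|\zeta-G_1(T)|\mid\G_T\big]^a.
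\]
We raise this to the power $1/a$, take expectations and let $\eta\to0$.
\end{proof}

The second ingredient says that little volume can be traded far below the critical rate without dispersing the position.

\begin{proposition}\label{slow}
For every $v\in\mathcal A$, $t<T$ and $\epsilon\in(0,1]$,
\[
\E\int_t^T|v|\one_{\{|v|\le\epsilon w(t)\}}dr\le C\epsilon^{\frac{1-\beta}{1+\beta}}\,Q,\qquad\text{where}\quad Q=\E|y(T)-y(t)|+\E\int_t^T|v|\,dr.
\]
\end{proposition}

\begin{proof}
Write $w=w(t)$ and $q=2/(1+\beta)\in(1,2)$. Let $g$ be the even convex function with $g(0)=g'(0)=0$ and $g''(z)=\min(|z|^{q-2},z^{-2})$, where $g''(0)=\infty$. Define $g_n\in C^2$ in the same way from $g_n''=\min(g'',n)$. Since $g''$ is integrable, $|g_n'|\le C$ and $0\le g_n(z)\le C|z|$. For $t\le r<T$ put
\[
z(r)=\frac{y(r)-y(t)}{(T-r)w},\qquad\Phi(r)=(T-r)\,w\,g_n(z(r)).
\]
By optional sampling, $\E\Phi(\tau)\le C\E|y(\tau)-y(t)|\le CQ$ for all stopping times $\tau\in[t,T)$. By It\^o's formula the drift of $\Phi$ is
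\[
w\big(zg_n'(z)-g_n(z)\big)+\frac{\phi^2g_n''(z)}{2(T-r)w}-vg_n'(z).
\]
Here $zg_n'(z)-g_n(z)=\int_0^{|z|}xg_n''(x)\,dx$. The first two terms are thus nonnegative and increase with $n$. Localization and monotone convergence give
\begin{equation}\label{diss}
\E\int_t^T\Big[w\int_0^{|z|}xg''(x)\,dx+\frac{\phi^2g''(z)}{2(T-r)w}\Big]dr\le CQ.
\end{equation}
Suppose that $u=|v(r)|/w\in(0,1]$. Since $w(r)\ge w$, (\ref{H2}) gives
\begin{equation}\label{noise}
\phi^2\ge L^{-2}(T-r)w^2u^{2\beta}.
\end{equation}
If $|z|\ge u^\beta$, the first term in (\ref{diss}) is at least $wu^{\beta q}/q$. If $|z|<u^\beta$, then $g''(z)\ge u^{\beta(q-2)}$ and the second term is at least $wu^{\beta q}/(2L^2)$. For $u\le\epsilon$ we have $|v|\le\epsilon^{1-\beta q}wu^{\beta q}$, and $1-\beta q=(1-\beta)/(1+\beta)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (\ref{H0})--(\ref{H2}) and $|\rho|<1$. For every $Y$ and every target $\xi$,
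\[
C^{-1}(\cI+\cR)\le V(Y,\xi)\le C(\cI+\cR),
\]
where $C$ depends only on $p,\beta,L,\rho$. In particular, $\xi$ is reachable if and only if the integrals in (\ref{I}) and (\ref{R}) are both finite. In that case the band strategy is optimal up to a constant factor.
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{upper}. Let $v\in\mathcal A$ and $e=y(T)-\xi$. We allow $e\ne0$ for later use. By (\ref{state}),
\[
\xi-y(t)-\int_t^T\phi\,dW=-e-\int_t^Tv\,dr.
\]
Proposition \ref{hedge} with $\zeta=\xi-y(t)$ gives
\begin{equation}\label{Lp}
\E|\xi-y(t)|^p\le C\E|e|^p+C\E\Big(\int_t^T|v|\,dr\Big)^p,
\end{equation}
and also $\E|\xi-y(t)|\le C(\E|e|+\E\int_t^T|v|\,dr)$. The quantity $Q$ of Proposition \ref{slow} then satisfies the latter bound too. So there is $\epsilon_0>0$, depending only on $p,\beta,L,\rho$, such that the expected volume traded in $[t,T]$ at rates $|v|\le\epsilon_0w(t)$ is at most $\frac12(\E|e|+\E\int_t^T|v|\,dr)$. Absorbing this volume, we find
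\begin{equation}\label{L1}
\E|\xi-y(t)|+\E\int_t^T|v|\,dr\le C\E|e|+C\E\int_t^T|v|\one_{\{|v|>\epsilon_0w(t)\}}dr.
\end{equation}

Now let $e=0$. By (\ref{best}), (\ref{Lp}) and the inequalities of H\"older and Hardy, $\cI\le CJ(v)$. Let $\mu$ be the measure $w(0)^{p-1}\delta_0+d(w^{p-1})$ on $[0,T)$. It satisfies $\mu\{t:w(t)<x\}\le x^{p-1}$ for all $x\ge0$. Integrating (\ref{L1}) against $\mu$ and using (\ref{best}), we get
\[
\cR\le C\,\E\int_0^T|v(r)|\;\mu\{t:w(t)<|v(r)|/\epsilon_0\}\,dr\le CJ(v).\qedhere
\]
\end{proof}

When $\phi\equiv0$ the minimal cost is comparable to $\cI$ alone. The lower bound is again Hardy's inequality, and the upper bound follows from (\ref{dyadic}) by closing each gap at a constant rate. Thus $\cR$ measures the effect of execution risk, and we can say exactly when it restricts the investor.

\begin{corollary}\label{same}
The reachable targets are the same as for $\phi\equiv0$ if and only if $\int_0^Tw(t)^pdt<\infty$.
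\end{corollary}

\begin{proof}
By (\ref{H0}) the integral is finite if and only if $\sum_ks_kw_k^p<\infty$. By (\ref{best}), the integral in (\ref{R}) is at most $C\sum_kw_k^{p-1}\|\xi-\xi_{t_k}\|_p$. If $\sum_ks_kw_k^p<\infty$, H\"older's inequality and (\ref{dyadic}) show that $\cI<\infty$ implies $\cR<\infty$.

If $\sum_ks_kw_k^p=\infty$, duality gives $d_k\ge0$ with $\sum_ks_k^{1-p}d_k^p<\infty$ and $\sum_kw_k^{p-1}d_k=\infty$. Put $e_k=\sum_{j\ge k}d_j$. Young's convolution inequality gives $\sum_ks_k^{1-p}e_k^p<\infty$. Take $\xi=Y+\int_0^Tf\,dZ$, with $f$ deterministic and $\int_{t_k}^Tf^2dt=e_k^2$. Its forecast errors are Gaussian, so $\cI<\infty$. On the other hand, with $w_{-1}=0$,
\[
C\cR\ge\sum_ke_k(w_k^{p-1}-w_{k-1}^{p-1})=\sum_kw_k^{p-1}d_k=\infty.\qedhere
\]
\end{proof}

The next corollary connects the constraint with the penalties used in the literature.

\begin{corollary}\label{pen}
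For every target, reachable or not, $V_\lambda(Y,\xi)\uparrow V(Y,\xi)$ as $\lambda\to\infty$.
\end{corollary}

\begin{proof}
Clearly $V_\lambda\le V$. Suppose that $K=\lim V_\lambda<\infty$, and take controls with penalized cost at most $K+1/\lambda$. Their terminal errors $e$ tend to zero in $L^p$. Integrate (\ref{Lp}) and (\ref{L1}) as before, but only up to $T'<T$. Letting $\lambda\to\infty$ and then $T'\to T$ gives $\cI+\cR\le CK$.

Fix times $T/2\le r_1<\dots<r_n<T$ along which $T-t$ at least halves and, if $w$ is unbounded, $w$ at least doubles. Put
\[
P_i=(T-r_i)^{1-p}\,\E|\xi-y(r_i)|^p,\qquad Q_i=w(r_i)^{p-1}\E|\xi-y(r_i)|.
\]
The intervals $(2r_i-T,r_i)$ are disjoint, so (\ref{Lp}) and Hardy's inequality give $\sum_iP_i\le CK+o(1)$ as $\lambda\to\infty$. If $w$ is unbounded, (\ref{L1}) and a geometric sum give $\sum_iQ_i\le CK+o(1)$. If $w$ is bounded, $Q_i$ is at most a fixed multiple of $P_i^{1/p}$. Taking $n$ and then $\lambda$ large, we can therefore make some $P_i+Q_i$ arbitrarily small.

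Switch to the band strategy at this time $r_i$. By Proposition \ref{upper} the target is reached at an additional cost of at most $C(P_i+Q_i)$, plus $C$ times the parts over $[r_1,T)$ of the integrals in (\ref{I}) and (\ref{R}). Since $r_1$ can be taken close to $T$, we conclude that $V\le K$.
\end{proof}

If $Y$ and $\xi$ are multiplied by $\eps$, then $\cI$ is multiplied by $\eps^p$ and $\cR$ by $\eps$. Execution risk therefore dominates for small orders. We now identify the limit, which is a singular control problem of the kind introduced by Bene\v s et al. (1980).

\begin{theorem}\label{small}
Let $\rho=0$ and let $\phi$ be given by (\ref{power}). There is $c_*\in(0,\infty)$, depending only on $p,\alpha,\beta$, such that for every $Y$ and every reachable $\xi$
\[
\lim_{\eps\downarrow0}\frac{V(\eps Y,\eps\xi)}{\eps}=S:=\inf_A\E\int_{[0,T)}\pi(t)\,|dA(t)|,\qquad\pi(t)=c_*w(t)^{p-1}.
\]
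The infimum is over the right continuous $(\G_t)$-adapted processes of finite variation with $A(0-)=Y$ and $A(T-)=\xi$.
\end{theorem}

\begin{proof}
By translation we may take $Y=0$.

\emph{Step 1: the constant and a truncation.} Let $F(t,x)$ be the minimal cost of closing a known gap $x$ during $[t,T]$, with controls adapted to the increments of $W$ after $t$. It is even in $x$. Measuring time in units of $s=T-t$ and rates in units of $w(t)$ gives
\[
F(t,x)=s\,w(t)^pf\Big(\frac{|x|}{s\,w(t)}\Big),
\]
where $f$ depends only on $p,\alpha,\beta$. By Proposition \ref{one} and Theorem \ref{main}, $f(z)$ is comparable to $z+z^p$. We set $c_*=\liminf_{z\downarrow0}f(z)/z$.

Let $S_n$ be the infimum of $\E\int_{[0,t_n]}\pi|dA|$ subject to $A(0-)=0$ and $A(t_n)=\xi_{t_n}$, and let
\[
\Theta_n=\sum_{k\ge n}w_k^{p-1}\E|\xi-\xi_{t_k}|.
\]
This series converges, by $\cR<\infty$ and (\ref{best}) if $\alpha<1/2$, and by (\ref{dyadic}) if $\alpha=1/2$. Replacing all trades after $t_n$ by their conditional expectation, traded at $t_n$, shows that $S_n\le S$. Moving to $\xi_{t_k}$ at each $t_k>t_n$ shows that $S\le S_n+C\Theta_n$. It is thus enough to prove, for fixed $n\ge1$, that
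\begin{equation}\label{goal}
S_n\le\liminf_{\eps\downarrow0}\eps^{-1}V(0,\eps\xi),\qquad\limsup_{\eps\downarrow0}\eps^{-1}V(0,\eps\xi)\le S_n+C\Theta_n.
\end{equation}

\emph{Step 2: the lower bound.} Take $v$ reaching $\eps\xi$ with $J(v)\le V(0,\eps\xi)+\eps^2$. By Theorem \ref{main} and (\ref{L1}), both $J(v)$ and $\E\int_0^T|v|\,dt$ are $O(\eps)$. For $\delta>0$ let $\tau=\inf\{t:|y(t)|=\delta\}\wedge t_n$. Optional sampling gives $\E|y(\tau)|=O(\eps)$, uniformly in $\delta$. Hence $\PP(\tau<t_n)\to0$ as $\eps\to0$. It\^o's formula for $y^2$ gives
\[
\E\int_0^\tau\phi^2dt\le\delta\,\E|y(\tau)|+2\delta\,\E\int_0^T|v|\,dt=\delta\,O(\eps).
\]
We split the volume traded before $\tau$ by the size of the rate. For $M>1$, rates below $w(0)/M$ contribute $M^{-(1-\beta)/(1+\beta)}O(\eps)$, by Proposition \ref{slow}. Rates above $M$ contribute at most $M^{1-p}J(v)$. The remaining rates satisfy $|v|\le K_M\phi^2$ on $[0,t_n]$, for a constant $K_M$. Choosing $M$ large and then $\delta$ small, we get
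\begin{equation}\label{nodrift}
\E\int_0^\tau|v|\,dt\le\omega(\delta)\,\eps.
\end{equation}
Here and below $\omega(\delta)$ denotes quantities that do not depend on $\eps$ and tend to zero with $\delta$.

Since $\rho=0$, $W$ is independent of $\G_T$. The stochastic integral in (\ref{state}) remains a martingale when $\G_T$ is added to the filtration, because it is a local martingale and is uniformly integrable along its own exit times. Fixing the market path and the path of $W$ up to $\tau$ therefore turns $v$ into an admissible control that closes the known gap $y(\tau)-\eps\xi$. By the definition of $c_*$, we have $F(t,x)\ge(1-\omega(\delta))\pi(t)|x|$ for $t\le t_n$ and $|x|\le2\delta$. On $\{\eps|\xi|>\delta\}$ the gap is at most $2\eps|\xi|$. Thus
\begin{equation}\label{after}
J(v)\ge(1-\omega(\delta))\,\E\big[\pi(\tau)|y(\tau)-\eps\xi|\big]-o(\eps).
\end{equation}

Define $A(t)=-\eps^{-1}\E[y(\tau)\one_{\{\tau\le t\}}\mid\G_T]$ for $t<t_n$, and $A(t_n)=\xi_{t_n}$. This process is $(\G_t)$-adapted, and
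\[
\eps\,\E\int_{[0,t_n)}\pi|dA|\le\E[\pi(\tau)|y(\tau)|;\tau<t_n].
\]
Its last jump has $L^1$ norm at most $\E|\xi-A(t_n-)|$. Since $\E[y(\tau)+\int_0^\tau v\,dt\mid\G_T]=0$,
\[
\eps\big(\xi-A(t_n-)\big)=\E\Big[\eps\xi\one_{\{\tau<t_n\}}+(\eps\xi-y(\tau))\one_{\{\tau=t_n\}}-\int_0^\tau v\,dt\;\Big|\;\G_T\Big].
\]
Together with (\ref{nodrift}), this gives
\[
\eps S_n\le\E\big[\pi(\tau)|y(\tau)-\eps\xi|\big]+\eps\,\pi(t_n)\big(2\E[|\xi|;\tau<t_n]+\omega(\delta)\big).
\]
We combine this with (\ref{after}) and let $\eps\to0$ and then $\delta\to0$. The first inequality in (\ref{goal}) follows.

\emph{Step 3: the upper bound.} Fix $\eta>0$. Take the increments of a nearly optimal $A$ along a fine grid $r_i=ih$, with $r_m=t_n$ and $r_{m+1}\le t_{n+1}$. Since $\pi$ is continuous, we obtain integrable $\G_{r_i}$-measurable $a_i$, $0\le i\le m$, with
\[
\sum_ia_i=\xi_{t_n},\qquad\sum_i\pi(r_{i+1})\E|a_i|\le S_n+\eta.
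\]
By the definition of $c_*$, there are arbitrarily small $\delta_i>0$ and controls $v_i$ that close the gap $\delta_i$ during $[r_{i+1},T]$ at cost less than $(\pi(r_{i+1})+\eta)\delta_i$. We may assume that they all finish by some time $T'\in[t_{n+2},T)$. Indeed, we can interrupt $v_i$ at a time $t$ near $T$ and close the remaining gap by Proposition \ref{one}. By (\ref{Lp}) and (\ref{L1}) this costs at most $C\E\int_t^T|v_i|^pdr$, which tends to zero.

The investor makes attempts $i=0,\dots,m$ in turn and abandons the sequence at the first failure. Attempt $i$ aims to change the position by $\eps a_i$. If $\eps|a_i|\ge\delta_i$, it fails without trading. Otherwise, from time $r_i$, the investor trades at unit rate towards the desired level. Trading stops when the distance $X$ to that level leaves $(0,\delta_i)$, or at time $r_{i+1}$. The attempt succeeds if $X$ reaches $0$. If $X$ reaches $\delta_i$, it fails and the gap is closed by $v_i$ or its mirror image. If time runs out, it fails and the gap is closed by Proposition \ref{one}.

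As $X$ is a nonnegative supermartingale, it reaches $\delta_i$ with probability at most $\eps\E|a_i|/\delta_i$. Let $b=\phi(t_{n+1},1)^2$ and take $\delta_i\le b/2$. The drift of $X(\delta_i-X)$ is then at most $-b/2$ while trading goes on. The expected trading time is therefore at most $2\eps\delta_i\E|a_i|/b$, and the probability that time runs out is at most $1/h$ times this. So attempt $i$, including the closing of the gap, has expected cost at most
\[
\eps\,\E|a_i|\,\big(\pi(r_{i+1})+\eta+K\delta_i\big),
\]
where $K$ does not depend on $\eps$ or $\delta_i$. We fix the $\delta_i$ so that $K\delta_i\le\eta$.

Let $B\in\F_{t_{n+1}}$ be the event that some attempt fails. Then $\PP(B)\to0$ as $\eps\to0$. Outside $B$ the position at $t_{n+1}$ is $\eps\xi_{t_n}$, and the band strategy reaches $\eps\xi$ from there at cost at most $C\eps\Theta_n+O(\eps^p)$. On $B$ we start the band strategy at $T'$, when $|y(T')|\le\min(\sum_i\delta_i,\eps\sum_i|a_i|)$. By Proposition \ref{upper}, its cost is bounded by a fixed multiple of
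\[
\eps^p+\eps\,\E\Big[\one_B\Big(|\xi|+\sum_i|a_i|+\int_{T'}^T|\xi-\xi_t|\,d(w^{p-1})\Big)\Big]=o(\eps).
\]
Since $\sum_i\E|a_i|\le(S_n+\eta)/\pi(0)$, letting $\eps\to0$ and then $\eta\to0$ gives the second inequality in (\ref{goal}).
\end{proof}

Without execution risk, a small order can be traded slowly and its cost per share tends to zero. With execution risk, a small order can still be completed cheaply with high probability. However, with a probability proportional to its size, it turns into a much larger imbalance that must be removed before the deadline. The spread $\pi$ is the expected cost of this event per share. It grows without bound near the deadline when $\alpha<1/2$.

\section{Case studies}

For the noise (\ref{power}), $w(t)^{p-1}$ is a constant multiple of $(T-t)^{-\theta}$, where
\[
\theta=\frac{(p-1)(1-2\alpha)}{2(1-\beta)}.
\]
For $\alpha<1/2$, Theorem \ref{main} says that $\xi$ is reachable if and only if
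\begin{equation}\label{test}
\int_0^T\left(\frac{\E|\xi-\xi_t|^p}{(T-t)^p}+\frac{\E|\xi-\xi_t|}{(T-t)^{1+\theta}}\right)dt<\infty.
\end{equation}
The test does not involve $\phi_0$. A target that fails it is unreachable however small the execution risk is.

\medskip\noindent\emph{Noise that fades at the deadline.} Let $p=2$ and $\alpha=\beta=1/2$, as in Fatone and Mariani (2020). Then $w\equiv\phi_0^2$, and the reachable targets are exactly those of Bank et al. (2017). The minimal cost is comparable to $\cI+\phi_0^2\E|\xi-Y|$. For $\rho=0$, the limit in Theorem \ref{small} is $c_*\phi_0^2\E|\xi-Y|$. In the remaining cases we take $\alpha=0$. Corollary \ref{same} then shows that some targets are lost if and only if $p\ge2(1-\beta)$.

\medskip\noindent\emph{Gaussian order flows.} Suppose that $\xi-\xi_t$ is Gaussian with standard deviation comparable to $(T-t)^H$. By (\ref{test}), $\xi$ is reachable if and only if $H>\max(1-1/p,\theta)$. A desk that receives the Brownian flow $Z$ and must end flat has $\xi=-Z(T)$ and $H=1/2$. It can do so if and only if
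\[
p+\beta<2,
\]
whereas $p<2$ suffices without execution risk. Square root impact with square root noise, that is $p=3/2$ and $\beta=1/2$, lies on the boundary and fails the test. Even a continuously differentiable flow can fail. For $\xi=-\int_0^TZ(t)\,dt$ we have $H=3/2$. This target is always reachable without execution risk, but for $p=2$ it is reachable with execution risk if and only if $\beta<2/3$.

For the Brownian flow and $p=2$, the penalized value diverges by Corollary \ref{pen}. When $\phi\equiv0$ the net position has the constant uncertainty dynamics of Cheng et al. (2017), and the Riccati equation gives $V_\lambda=Y^2/(T+1/\lambda)+\log(1+\lambda T)$. Noise that depends on the rate turns the logarithm into a power.

\begin{proposition}
Let $p=2$, $\phi=\phi_0|v|^\beta$ with $0<\beta<1$, and $\xi=-Z(T)$. For large $\lambda$, $V_\lambda$ lies between two positive multiples of $\lambda^{\beta/(2-\beta)}$.
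\end{proposition}

\begin{proof}
Here $\theta=1/(2-2\beta)>1/2$. Put $s=\lambda^{-1/(\theta+1/2)}$, so that $\lambda s=s^{1/2-\theta}=\lambda^{\beta/(2-\beta)}$. By Theorem \ref{main}, the position $\xi_{T-s}$ can be reached at cost $O(s^{1/2-\theta})$, and the penalty is then $\lambda s$. Conversely, (\ref{best}) and (\ref{L1}) at $t=T-s$ show that every $v\in\mathcal A$ satisfies $\sqrt s\le K(\E|e|+s^\theta J(v))$, with $K$ independent of $v$ and $\lambda$. So either $\lambda\E e^2\ge\lambda s/(4K^2)$ or $J(v)\ge s^{1/2-\theta}/(2K)$.
\end{proof}

\noindent\emph{Physical delivery of an option.} Let $\xi=\one_{\{Z(T)>k\}}$, the position to be delivered on a call in the Bachelier model. By Brownian scaling, $\E|\xi-\xi_t|$ and $\E|\xi-\xi_t|^p$ are both comparable to $\sqrt{T-t}$ near $T$. Exact delivery has finite cost if and only if $p<\min(3/2,2-\beta)$. Thus either term of (\ref{test}) can be the binding one.

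\medskip\noindent\emph{The role of the hypotheses.} The test (\ref{test}) does not rely on the noise being large compared with very small rates. It remains necessary and sufficient for $\phi=\min(\phi_0|v|^\beta,m|v|)$ with $m>0$. Sufficiency holds because (\ref{H0}) and (\ref{H1}) still hold. For necessity, replace $\beta$ by $\beta'\in(\beta,1)$ in the proof of Proposition \ref{slow}. Then (\ref{noise}) holds unless $u<((T-t)/m^2)^{1/(2-2\beta')}$. The exceptional rates add to (\ref{L1}) a multiple of $w(t)(T-t)^{1+1/(2-2\beta')}$, which is $\mu$-integrable when $\beta'$ is close to one.

On the other hand, the conditions $|\rho|<1$ and $\beta<1$ cannot be dropped. If $\rho=1$ and $\phi=|v|^\beta$, take $v=1$ on $[0,T/2]$ and $v=-1$ afterwards. This reaches $Y+Z(T)$, although $\cI=\infty$ for $p=2$. If $\phi=m|v|$ and $p=2$, then $\frac{d}{dt}\E y^2=\E[m^2v^2-2yv]\ge-m^{-2}\E y^2$. Even $\xi=0$ is then unreachable from $Y\ne0$.

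\section{Conclusions}

For power impact costs and sublinear execution noise satisfying (\ref{H0})--(\ref{H2}), with correlation $|\rho|<1$, we have characterized the reachable targets and found the minimal cost up to a constant factor. The band strategy attains this order, and the penalized values converge to the constrained one. The noise enters the estimate through the critical rate, whose price impact plays the role of a spread. For independent power law noise, small orders are asymptotically priced by proportional transaction costs. We have not found an exact optimizer for a general target, a closed form for $c_*$, or the small order limit when $\rho\ne0$.

\end{document}
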